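# The Gap Between Arbitrary and I.I.D. Sampling in Nearest Neighbor Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Posner determined, up to a constant, the largest sum of $\gamma$th powers of nearest neighbor distances along $n$ points of a totally bounded set. They suggested that independent and identically distributed (i.i.d.) sampling already produces distances this large. We show that on every totally bounded set some distribution, depending on $n$, attains the worst case in expectation up to a factor of order $1$ if $\gamma<1$, $\log\log\log n$ if $\gamma=1$, and $(\log\log n)^{1-1/\gamma}$ if $\gamma>1$. These orders are exact. For each integer $r>\gamma\ge1$ we construct a compact subset of $\mathbb R^r$ on which, for infinitely many $n$, every distribution loses this factor. Only a constant is lost in $\mathbb R^r$ when $r\le\gamma$, or on any set when $n^{1+\eta}$ i.i.d. samples are allowed for a fixed $\eta>0$. For Lipschitz regression on bounded sets in a fixed dimension $r\ge3$, the worst case cumulative excess risk of the nearest neighbor rule can therefore exceed its worst i.i.d. value by a factor of order $\sqrt{\log\log n}$, and by no more. On our example, no other estimator avoids the larger loss, even with noiseless labels.**

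***Index Terms*—Nearest neighbor, arbitrary sampling, i.i.d. sampling, covering radii, cumulative risk, lower bounds.**

## I. Introduction

This paper asks whether an arbitrary sequence of samples can be harder for the nearest neighbor (NN) rule than every i.i.d. sequence in the same set. Let $x_1,\dots,x_n$ lie in a totally bounded set $A$, and let $d_i$ be the distance from $x_i$ to its nearest predecessor. For a regression function with Hölder exponent $\alpha$, the cumulative excess risk of the NN rule is controlled by $\sum_i d_i^\gamma$, where $\gamma=2\alpha$. Write $W_n$ for the supremum of this sum over sequences in $A$, and $I_n$ for the supremum of its expectation over i.i.d. processes in $A$.

Extending the i.i.d. theory of Cover [1], Kulkarni and Posner [9] expressed $W_n$, up to a constant, through the covering radii of $A$. In an informal remark after their Corollary 2, they suggested that dependent or deterministic sampling is not needed to make the distances large. We read this as the question of whether $W_n/I_n$ is bounded. It is not bounded in general, and we find its exact order:

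$$
\sup_A\frac{W_n(A)}{I_n(A)}\asymp
\begin{cases}
1,&0<\gamma<1,\\
\log\log\log n,&\gamma=1,\\
(\log\log n)^{1-1/\gamma},&\gamma>1.
\end{cases}
$$

Thus the cumulative bound of [9] can be improved under i.i.d. sampling by this factor on some sets, and by no more on any set.

Sums of distances to nearest predecessors have a considerable literature, including early work by Steele [11]. For the uniform distribution on a cube their expectations are known asymptotically [12, Proposition 2.1] and have the same order as $W_n$. Finite sample bounds on power-weighted NN distances appear in [10], and minimal spanning trees in general metric spaces are related to covering numbers in [8]. Gao, Hou, and Lin [5] show that, under local mass conditions and geometric mixing, $k$-NN radii keep their i.i.d. order when $k$ is at least logarithmic. Consistency beyond i.i.d. sampling is studied in [2], and noiseless online Lipschitz regression in [3].

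Two earlier arguments come closest to our question. The standard one samples uniformly from a packing. It sees one scale at a time and gives $W_n=O(I_n\log n)$. The other, from the online Steiner tree problem, duplicates requests so that a random order imitates an adversarial one [6, Section 5.1.1]. It increases the number of samples polynomially, and Theorem 2(a) below is in the same spirit. We know of no earlier sharp comparison at equal sample size, and of no earlier set on which $W_n/I_n$ is unbounded.

Section II gives the definitions and notes that stationary sampling always attains $W_n$ up to a constant. Section III proves the lower bound on $I_n$ in every metric space and identifies cases in which only a constant is lost. Section IV constructs the matching Euclidean examples. Section V converts these results into statements about risk, and Section VI extends them to $k$th nearest neighbor distances.

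## II. Problem Formulation and Preliminaries

### A. Cumulative Distances and Covering Radii

Fix $\gamma>0$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\gamma$ and, in statements about $\mathbb R^r$, on $r$. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural unless marked otherwise.

Let $A$ be a totally bounded subset of a metric space $(\mathcal X,\rho)$, with diameter $D$. Open balls are written $\mathcal B(x,R)$. A set is *$s$-separated* if its distinct points are at distance at least $s$. For a sequence in $A$, put

$$
d_i=\min_{j<i}\rho(x_i,x_j),\qquad S_n=\sum_{i=2}^n d_i^\gamma .
$$

We call $S_n$ the *cost* of the sequence. For $n\ge2$ define

$$
W_n(A)=\sup_{x_1,\dots,x_n\in A}S_n,\qquad I_n(A)=\sup_\mu E_\mu S_n ,
$$

where $E_\mu$ refers to i.i.d. sampling from a Borel probability measure $\mu$ on $A$. Both quantities are nondecreasing in $n$ and in $A$, and $I_n\le W_n$.

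The *covering radius* $e_i$ is the infimum of the radii for which $i$ balls cover $A$. By [9, Theorem 2] and the construction in [9, Proposition 1],

$$
\sum_{i=1}^{n-1}e_i^\gamma\le W_n\le 2^\gamma\sum_{i=1}^{n-1}e_i^\gamma . \tag{1}
$$

In $\mathbb R^r$, a ball of radius $R$ has $e_i\le CRi^{-1/r}$.

### B. Comparing Sampling Schemes

For $t\ge2$ define

$$
\phi(t)=\begin{cases}1,&\gamma<1,\\ \log t,&\gamma=1,\\ t^{\gamma-1},&\gamma>1,\end{cases}
\qquad
\psi(t)=\begin{cases}1,&\gamma<1,\\ \log t,&\gamma=1,\\ t^{1-1/\gamma},&\gamma>1.\end{cases}
$$

The function $g(n)=\psi(2+\log\log 2n)$ has the order displayed in the introduction.

Under stationary sampling, $Ed_i^\gamma$ is nonincreasing in $i$, as one sees by deleting the first sample. This fact and the use of two-point distributions give

$$
I_N\le\frac{N-1}{n-1}I_n\quad(N\ge n),\qquad I_2\ge \frac{D^\gamma}{2}. \tag{2}
$$

If $A$ is a union of Borel sets $A_1,\dots,A_M$, then

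$$
I_n(A)\le\sum_{l=1}^M I_n(A_l)+MD^\gamma . \tag{3}
$$

To see this, make the sets disjoint. The first sample in each set costs at most $D^\gamma$. The samples in that set form an initial segment, of length at most $n$, of an i.i.d. sequence from the conditional distribution.

The next observation shows that requiring only stationarity costs no more than a constant.

*Proposition 1:* For each sequence $x_1,\dots,x_n$ in $A$ with cost $S$, there is a stationary ergodic process in $A$ with $Ed_n^\gamma\ge S/(2n)$ and $ES_n\ge S/4$.

*Proof:* Form a word from $n$ copies of $x_1$ followed by $x_1,\dots,x_n$. Repeat it periodically with a uniformly random phase. When $X_n$ occupies position $n+i$ of the word, $2\le i\le n$, its predecessors take exactly the values $x_1,\dots,x_{i-1}$. This proves the first bound. The second follows because $Ed_i^\gamma$ is nonincreasing. ∎

### C. Estimation Problem and Risks

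Given the samples $X_1,\dots,X_n$, real labels $Y_i$ are drawn independently from $F(y\mid X_i)$. Let $m(x)$ and $\sigma^2(x)$ be the conditional mean and variance. For $0<\alpha\le1$, let $\mathcal F_\alpha$ be the class of $F$ satisfying

$$
|m(x)-m(x')|\le\rho(x,x')^\alpha,\qquad |\sigma^2(x)-\sigma^2(x')|\le\rho(x,x')^{2\alpha}.
$$

We call $F$ *noiseless* if $\sigma^2\equiv0$.

An *estimator* forms $\hat Y_i$ from $X_1,\dots,X_i$ and $Y_1,\dots,Y_{i-1}$. Its *cumulative risk* is $\sum_{i=2}^nE(Y_i-\hat Y_i)^2$. The NN rule uses the label of a nearest predecessor, with ties broken by index. Its *cumulative excess risk* $\mathcal E_n$ is its cumulative risk minus $2\sum_{i=2}^nE\sigma^2(X_i)$. With $\gamma=2\alpha$, [9, Lemma 1] gives

$$
\mathcal E_n\le 2ES_n\qquad\text{for every }F\in\mathcal F_\alpha. \tag{4}
$$

## III. I.I.D. Sampling in a General Metric Space

### A. Lower Bound on Cumulative Distances

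Suppose the inner half of a ball carries at least a fraction $e^{-t}$ of its mass. Then the samples approach the center in about $t$ jumps, so some jumps must be long. The first lemma adds up this effect over many scales. Counting records by the logarithm of a ratio of masses is a familiar device in random partitions of metric spaces [4].

*Lemma 1:* Let $\{R_j\}$ be finitely many distinct integer powers of $4$. For each $j$, let $Z_j\subset A$ be a finite set with $|Z_j|\ge2$ such that the balls $\mathcal B(z,R_j)$, $z\in Z_j$, are disjoint. Suppose that $t\ge2$ and that the probability measure $\mu$ satisfies

$$
\mu(\mathcal B(z,R_j/2))\ge\max\{3/N,\ e^{-t}\mu(\mathcal B(z,R_j))\}
$$

for all $j$ and all $z\in Z_j$. Then

$$
\sum_j|Z_j|R_j^\gamma\le C\phi(t)\,E_\mu S_N .
$$

*Proof:* Fix $j$ and $z\in Z_j$, and write $R=R_j$. Let $h_i$ be $\min_{l\le i}\rho(X_l,z)$ clipped to the interval $[R/2,R]$, and put $\Delta_i=h_{i-1}-h_i$. The triangle inequality gives $0\le\Delta_i\le\min(d_i,R)$. If $\Delta_i>0$, then $X_i\in\mathcal B(z,R)$, the point $X_i$ is strictly closer to $z$ than its predecessors, and no predecessor lies in the inner ball $\mathcal B(z,R/2)$.

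Let $p\ge e^{-t}$ be the conditional probability of the inner ball given $\mathcal B(z,R)$. Consider the successive samples that fall in $\mathcal B(z,R)$. By symmetry, the probability that the first $l$ of them miss the inner ball and that the $l$th is strictly the closest of these is at most $(1-p)^l/l$. The expected number of positive $\Delta_i$ is therefore at most

$$
1+\sum_{l\ge1}\frac{(1-p)^l}{l}=1+\log\frac1p\le2t .
$$

Call $z$ *crossed* if at most $16t$ of the $\Delta_i$ are positive, the inner ball is hit by time $N$, and $X_1\notin\mathcal B(z,R)$. The first condition fails with probability at most $1/8$, and the second with probability at most $e^{-3}<1/8$. The third fails for at most one $z\in Z_j$. So the expected number of crossed points of $Z_j$ is at least $3|Z_j|/4-1\ge|Z_j|/4$.

For a crossed point, $\sum_{i=2}^N\Delta_i=R/2$, and the terms below $R/(64t)$ contribute at most $R/4$. Hence

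$$
\frac{R^\gamma}{4}\le\sum_{i=2}^N R^{\gamma-1}\min(d_i,R)\,\mathbf 1\{X_i\in\mathcal B(z,R),\ R\le64td_i\}.
$$

Sum this over all $j$ and all crossed points. For each $j$, a sample lies in at most one ball. The total coming from index $i$ is thus at most

$$
\sum_{j:\,R_j\le d_i}R_j^\gamma+d_i\sum_{j:\,d_i<R_j\le64td_i}R_j^{\gamma-1}\le C\phi(t)d_i^\gamma .
$$

Taking expectations finishes the proof. ∎

Put $a_j=2^je_{2^j}^\gamma$. Grouping the terms of (1) gives

$$
W_n\le2^\gamma\sum_{j=0}^{\lfloor\log_2n\rfloor}a_j . \tag{5}
$$

The main estimate rests on a dichotomy. If the inner half of a ball has appreciable mass, Lemma 1 applies. If it has little mass, then a small atom at the center dominates its surroundings, and we can afford such atoms at many scales at once.

*Lemma 2:* Let $0\le p\le q\le J$ be integers with $J\ge1$, and put $L=2+\log\frac{J-p+1}{J-q+1}$. Then

$$
\sum_{j=p}^qa_j\le C\psi(L)\,I_{2^J}.
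$$

*Proof:* By (2), $a_0+a_1\le3D^\gamma\le6I_2$. We therefore consider only indices $j\in[p,q]$ with $j\ge2$ and $a_j>0$.

As long as $e_i>0$, choose $z_{i+1}\in A$ at distance at least $e_i/2$ from $z_1,\dots,z_i$, starting from any $z_1$. The sets $Z_j=\{z_1,\dots,z_{2^j}\}$ are nested. Let $R_j$ be the largest integer power of $4$ not exceeding $e_{2^j}/4$. The balls $\mathcal B(z,R_j)$, $z\in Z_j$, are then disjoint. Among indices with the same $R_j$, keep only the largest, and call the retained indices *levels*. With $V_j=2^jR_j^\gamma$, the sum to be bounded is at most $2\cdot16^\gamma$ times the sum of $V_j$ over levels.

Put $u_j=J-j+1$ and $N=2^{J+5}$. By (2), $I_N\le64I_{2^J}$. Writing $\delta_z$ for a unit mass at $z$, define

$$
\nu=\sum_{\text{levels }j}2^{-u_j/2}\,2^{-j}\sum_{z\in Z_j}\delta_z .
$$

Then

$$
\nu(A)\le3,\qquad \nu(\{z\})\ge2^{u_j/2}\,2^{-J-1}\quad(z\in Z_j). \tag{6}
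$$

Fix $t\ge2$ and put $\beta=e^{-t}$. Call $z\in Z_j$ *exposed* at level $j$ if

$$
\nu(\mathcal B(z,R_j/2))\ge\beta\,\nu(\mathcal B(z,R_j)),
$$

and *shielded* otherwise. A level is exposed if at least half of its points are exposed, and shielded otherwise. In either case at least $2^{j-1}\ge2$ of its points have the same type as the level.

Apply Lemma 1 to the normalization of $\nu$, using the exposed points of the exposed levels. The mass condition holds by (6), since $2^{-J-1}/3\ge3/N$. We obtain

$$
\sum_{j\text{ exposed}}V_j\le C\phi(t)I_N . \tag{7}
$$

Next fix $U\ge1$, and let $j_1>\dots>j_M$ be the shielded levels with $U\le u_j<Ue^t/4$. Since $M\le U/(4\beta)$, we have $(1+\beta)^M\le e^{U/4}\le2^{U/2}$. Define

$$
\lambda=\nu+\sum_{k=1}^M\beta(1+\beta)^{k-1}\sum_{z\in Z_{j_k}}\nu(\mathcal B(z,R_{j_k}))\,\delta_z .
$$

The balls of each level are disjoint, so $\lambda(A)\le3(1+\beta)^M\le3\cdot2^{U/2}$. By (6), the normalization of $\lambda$ gives mass at least $3/N$ to every point of these levels.

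Let $z$ be shielded at level $j_k$, and write $R=R_{j_k}$. Atoms added at stages $l\ge k$ lie in $Z_{j_l}\subset Z_{j_k}$, so none lies in $\mathcal B(z,R/4)\setminus\{z\}$. For $l<k$ we have $R_{j_l}\le R/4$, so the balls of level $j_l$ centered in $\mathcal B(z,R/4)$ are disjoint subsets of $\mathcal B(z,R/2)$. It follows that

$$
\begin{aligned}
\lambda(\mathcal B(z,R/4)\setminus\{z\})
&\le\Big(1+\sum_{l<k}\beta(1+\beta)^{l-1}\Big)\nu(\mathcal B(z,R/2))\\
&=(1+\beta)^{k-1}\nu(\mathcal B(z,R/2))\\
&\le\beta(1+\beta)^{k-1}\nu(\mathcal B(z,R))\le\lambda(\{z\}).
\end{aligned}
$$

Thus $z$ carries at least half of the mass of $\mathcal B(z,R/4)$. Apply Lemma 1 to the normalization of $\lambda$, using the shielded points, the radii $R_{j_k}/4$, and the parameter $2$ in place of $t$. This gives

$$
\sum_{k=1}^MV_{j_k}\le CI_N . \tag{8}
$$

All the $u_j$ lie in $[J-q+1,J-p+1]$. Since $\log(e^t/4)\ge t/4$, this range is covered by at most $1+4L/t$ intervals of the form $[U,Ue^t/4)$. By (7) and (8),

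$$
\sum_{\text{levels }j}V_j\le C\big(\phi(t)+1+L/t\big)I_{2^J}.
$$

Take $t=L$ if $\gamma\le1$, and $t=2L^{1/\gamma}$ if $\gamma>1$. ∎

*Theorem 1:* For every totally bounded set $A$ and every $n\ge2$,

$$
W_n(A)\le Cg(n)\,I_n(A).
$$

*Proof:* Combine (5) with Lemma 2, taking $p=0$ and $q=J=\lfloor\log_2n\rfloor$. ∎

### B. Recovering the Arbitrary Sampling Rate

Lemma 2 also gives three further senses in which the suggestion of [9] is correct.

*Theorem 2:* Let $A$ be totally bounded.

(a) For each $\eta>0$ and all $n\ge2$, $W_n\le C_\eta I_{\lceil n^{1+\eta}\rceil}$, where $C_\eta$ depends only on $\gamma$ and $\eta$.

(b) If $A\subset\mathbb R^r$ and $r\le\gamma$, then $W_n\le CI_n$ for all $n\ge2$.

(c) For infinitely many $n$, $W_n\le CI_n$.

*Proof:* For (a), take $p=0$, $q=\lfloor\log_2n\rfloor$, and $J=\lfloor\log_2\lceil n^{1+\eta}\rceil\rfloor$ in Lemma 2. Then $J+1>(1+\eta)q$, so $L\le2+\log(1+1/\eta)$.

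For the other parts, put $T(J)=\sum_{j\le J}a_j$. Lemma 2 gives

$$
T(\lfloor J/2\rfloor)\le CI_{2^J}. \tag{9}
$$

In $\mathbb R^r$, covering each ball of a cover by $l$ smaller balls gives $e_{il}\le Cl^{-1/r}e_i$. If $r\le\gamma$, it follows that $a_{j'}\le Ca_j$ whenever $j'\ge j$. Hence $T(J)\le CT(\lfloor J/2\rfloor)$, and (b) follows from (5) and (9).

If $T$ is bounded, then $T(J)\le2T(\lfloor J/2\rfloor)$ for large $J$, and (c) follows in the same way. Otherwise let $J_0=1$, and let $J_{k+1}$ be the least $J$ with $T(J)\ge2T(J_k)$. Since $a_{j+1}\le2a_j$, we have $T(J+1)\le3T(J)$, and so $T(J_{k+1})\le6T(J_k)$.

Positive integers cannot decrease forever, so $J_{k+2}-J_{k+1}\ge J_{k+1}-J_k$ for infinitely many $k$. For such $k$, apply Lemma 2 with $p=J_k+1$, $q=J_{k+1}$, and $J=J_{k+2}$. Then $L\le2+\log2$ and $\sum_{j=p}^qa_j\ge T(J_k)\ge T(J)/36$. By (5), part (c) holds with $n=2^J$. ∎

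## IV. Sets on Which Arbitrary Sampling Is Worse

Throughout this section, $\gamma\ge1$ and $r>\gamma$ is an integer. For a finite set $P$, let $W(P)$ be the largest cost of an ordering of $P$. Repeated points cost nothing, so every sequence in $P$ has cost at most $W(P)$. Write $S_\infty$ for the cost of an infinite sequence. A distribution on $P$ is *balanced* if each point has probability between $1/(2|P|)$ and $2/|P|$.

We first find a set on which every balanced distribution has small cost. We then nest copies of it so that no distribution can gain much from being unbalanced.

### A. Balanced Distributions

*Lemma 3:* For every $t\ge2$ there is a rooted tree of depth at most $Ct$, with at most $2^r$ children per vertex, and a map $v\mapsto y_v$ from its vertices into $\{y\in\mathbb R^r:|y|\le1/2\}$, with the following properties. The image $G$ is $e^{-Ct}$-separated, and

$$
\sum_{\text{edges }vv'}|y_v-y_{v'}|^\gamma\le C,\qquad W(G)\asymp\phi(t). \tag{10}
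$$

If $\gamma>1$, then for some $\zeta\le1$ the set $G$ has a $\zeta$-separated subset $G_0$ with

$$
(|G_0|-1)\zeta^\gamma\ge c\phi(t). \tag{11}
$$

*Proof:* We work in $[0,1]^r$ and rescale by $1/(2\sqrt r)$ at the end. The map need not be injective.

If $\gamma=1$, put $M=\lceil\log_2t\rceil$ and cut one edge of the cube into a path of $2^M$ equal steps, rooted at an endpoint. Repeated bisection gives $W(G)\ge M/2$, and (1) gives $W(G)\le CM$.

If $\gamma>1$, let $M$ be the least integer with $2^{(r-\gamma)M}\ge t^{\gamma-1}$. For $1\le l\le M$, join the center of each dyadic cube of side $2^{-l}$ to the center of its parent cube. This gives $2^{rl}$ segments of length $\sqrt r\,2^{-l-1}$. Put

$$
\theta=2^{-(r-\gamma)/(2\gamma-2)}<1 .
$$

Cut each of these segments into $t_l$ equal edges, where $t_l$ is the least power of two that is at least $\max(1,t\theta^{M-l})$. Root the resulting tree at the center of the cube. Its depth is $\sum_lt_l\le Ct$, and the sum in (10) is at most

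$$
C\sum_{l=1}^M2^{(r-\gamma)l}t_l^{1-\gamma}
\le C\,2^{(r-\gamma)M}t^{1-\gamma}\sum_{l=1}^M2^{-(r-\gamma)(M-l)/2}\le C .
$$

All coordinates are multiples of $2^{-M-1}/t_M$, which gives the separation. The $2^{rM}$ centers of the smallest cubes form a set $G_0$ satisfying (11) with $\zeta=2^{-M}$. In particular, $W(G)\ge c\phi(t)$.

For the upper bound, note that the terms of any sequence with $2^{-k}<d_i\le2^{1-k}$ are $2^{-k}$-separated. For $k\le M$ there are at most $C2^{rk}$ of them. For $k>M$ there are at most $C2^{(r-1)M+k}$, because each segment has length at least $c2^{-M}$ and their total length is at most $C2^{(r-1)M}$. Hence

$$
W(G)\le C\sum_{k\le M}2^{(r-\gamma)k}+C2^{(r-1)M}\sum_{k>M}2^{(1-\gamma)k}\le C2^{(r-\gamma)M}\le C\phi(t).
$$

This proves (10). ∎

We now replace the vertices by clusters whose sizes decrease geometrically with depth. A balanced distribution then tends to discover the tree from the root outward.

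*Lemma 4:* For every $t\ge2$ there is a set $P\supset G$ of $b\le e^{Ct}$ points in the unit ball of $\mathbb R^r$ such that $P$ is $16b^{-1/\gamma}$-separated, $W(P)\asymp\phi(t)$, and $E_\pi S_\infty\le C$ for every balanced distribution $\pi$ on $P$.

*Proof:* Let $h$ be the depth of the tree and $|v|$ the depth of a vertex $v$. Let $\xi\in[e^{-Ct},1]$ be the least distance between distinct points of $G$. Put $\Lambda=2^{r+1}$, and for a positive integer $\ell$ set

$$
w_v=\ell\Lambda^{h-|v|},\qquad b=\sum_vw_v\le2\ell\Lambda^h,\qquad\tau=16b^{-1/\gamma}.
$$

Since $r>\gamma$, some $\ell\le e^{Ct}$ makes $\sqrt r\,\tau b^{1/r}\le\xi/4$. For this choice $b\le e^{Ct}$.

For $y\in G$, let $b_y=\sum_{v:y_v=y}w_v$. Choose a cluster $P_y$ of $b_y$ points of $y+\tau\mathbb Z^r$ that contains $y$ and lies within distance $\sqrt r\,\tau b_y^{1/r}\le\xi/4$ of it. The union $P$ of the clusters has $b$ points, lies in the unit ball, and is $\tau$-separated.

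Consider any sequence in $P$. By (1), the terms that are not first visits to a cluster cost at most

$$
\sum_yW(P_y)\le C\sum_y(\tau b_y^{1/r})^\gamma b_y^{1-\gamma/r}=Cb\tau^\gamma\le C .
$$

The first visits cost at most $(3/2)^\gamma$ times as much as the projected sequence in $G$. Together with $G\subset P$, this proves $W(P)\asymp\phi(t)$. It remains to bound the expected cost of the projected sequence under a balanced $\pi$.

Divide each $P_y$ among the vertices mapped to $y$, giving $w_v$ points to $v$. Sampling from $\pi$ then produces an i.i.d. sequence of vertices. Let $v^{(k)}$ be the $k$th ancestor of $v$. The probability of $v$ is at most $4\Lambda^{-k}$ times that of $v^{(k)}$. Hence $v$ appears before all of $v^{(1)},\dots,v^{(k)}$ with probability at most $4\Lambda^{-k}$.

Take the largest $k\in\{0,\dots,|v|\}$ for which this event occurs. If $k=|v|$, the first appearance of $v$ costs at most $1$. Otherwise $v^{(k+1)}$ has already appeared. The cost is then at most $(k+1)^{\gamma-1}$ times the sum of the $\gamma$th powers of the lengths of the $k+1$ edges above $v$.

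At most $2^{rk}$ vertices have depth $k$. A given edge is among the first $k+1$ edges above at most $(k+1)2^{rk}$ vertices. By (10), the expected projected cost is at most

$$
4\sum_{k\ge0}2^{-k}\Big(1+(k+1)^\gamma\sum_{\text{edges }vv'}|y_v-y_{v'}|^\gamma\Big)\le C .
$$

This proves the last assertion. ∎

### B. Arbitrary Distributions

Take $P$, $b$, and $\tau=16b^{-1/\gamma}\le1/4$ from Lemma 4. For an integer $H\ge2$, define

$$
s_u=(ub^{H-u})^{-1/\gamma},\qquad
A(P,H)=\Big\{\sum_{u=1}^Hs_up_u:\ p_1,\dots,p_H\in P\Big\}.
$$

We call $p_1,\dots,p_H$ the *digits* of a point. Since $s_{u-1}/s_u\le2b^{-1/\gamma}=\tau/8$, we have

$$
2\sum_{l<u}s_l\le\tau s_u/2 . \tag{12}
$$

Consequently, if $u$ is the largest index at which the digits of $x$ and $x'$ differ, then

$$
\tfrac12s_u|p_u-p_u'|\le|x-x'|\le\tfrac32s_u|p_u-p_u'| . \tag{13}
$$

Thus $A(P,H)$ has $b^H$ points, all in the ball of radius $2$ about the origin.

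A *cell of height $u$* is obtained by fixing $p_{u+1},\dots,p_H$. There are $b^{H-u}$ such cells, and the scales were chosen so that

$$
b^{H-u}s_u^\gamma=1/u . \tag{14}
$$

The reason for these harmonic weights is as follows. An unbalanced cell tends to lower the mass of a typical cell below it. If a typical cell of height $u$ is still to be sampled, then only about $ub\log b$ of its ancestors can be unbalanced, and their weights sum to $O(\log b)$. We make this precise with the square root of a likelihood ratio, as in Kakutani's theorem [7].

*Lemma 5:* If $b^H\le n<b^{H+1}$, then $A=A(P,H)$ satisfies

$$
W_n(A)\ge c\phi(t)\log H,\qquad I_n(A)\le C\big(\log H+t\phi(t)\big).
$$

*Proof:* Given a sequence in $A$ and a cell $Q$ of height $u\ge1$, let $S(Q)$ be the cost of the sequence of digits $p_u$ of the terms that fall in $Q$. We first show that

$$
S_n\asymp\sum_{u=1}^Hs_u^\gamma\sum_{Q\text{ of height }u}S(Q). \tag{15}
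$$

Repeated points contribute to neither side. For a new point $x_i$ with $i\ge2$, let $Q$ be the smallest cell containing both $x_i$ and a predecessor, and let $u$ be its height. By (13), $Q$ has diameter at most $3s_u$, and any point of $A\setminus Q$ is at distance at least $\tau s_{u+1}/2\ge4s_u$ from it. So the nearest predecessor lies in $Q$. All predecessors in $Q$ have a different digit $p_u$ from $x_i$. By (13), $d_i^\gamma$ is comparable to $s_u^\gamma$ times the contribution of $x_i$ to $S(Q)$. In larger cells $x_i$ repeats a digit, and in smaller cells it is the first term. This proves (15).

Order $P$ so as to attain $W(P)$. List $A$ lexicographically, with $p_H$ most significant, and pad the list with repetitions. Then $S(Q)=W(P)$ for every $Q$, and (14) and (15) give the bound on $W_n$.

Now let $\mu$ be any distribution on $A$. Call a cell $Q$ of height $u\ge1$ *bad* if $\mu(Q)>0$ and the conditional law of $p_u$ given $Q$ is not balanced. If $Q$ is not bad, Lemma 4 gives $E_\mu S(Q)\le C$. For every $Q$,

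$$
E_\mu S(Q)\le W(P)\min\{1,n\mu(Q)\}.
$$

Let $Q_H\supset\dots\supset Q_0$ be the cells containing a *uniformly* random point of $A$, and write $\mathbb E$ for expectation over this point. Let $\chi_u$ be the indicator that $Q_u$ is bad, and put $f_u=b^{H-u}\mu(Q_u)$. Then $n\mu(Q_u)\le b^{u+1}f_u$. By (14) and (15),

$$
E_\mu S_n\le C\log H+CW(P)\,\mathbb E\sum_{u=1}^H\frac{\chi_u}{u}\min\{1,b^{u+1}f_u\}. \tag{16}
$$

It suffices to show that the last expectation is at most $C\log b$, since $\log b\le Ct$ and $W(P)\le C\phi(t)$.

Suppose $f_u>0$, and let $\pi$ be the conditional law under $\mu$ of $p_u$ given $Q_u$. Then $f_{u-1}=b\pi(p)f_u$ with $p$ uniform on $P$. Therefore

$$
\mathbb E\big[\sqrt{f_{u-1}}\mid Q_u\big]
=\sqrt{f_u}\,\Big(1-\frac12\sum_{p\in P}\big(\sqrt{\pi(p)}-b^{-1/2}\big)^2\Big)
\le\sqrt{f_u}\,e^{-\chi_u/(25b)} .
$$

Here we used that, in a bad cell, one term of the sum is at least $(1-2^{-1/2})^2/b>2/(25b)$. If $f_u=0$, then $f_{u-1}=0$ and the bound is trivial. With $N_u=\sum_{l>u}\chi_l$, the process

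$$
M_u=\sqrt{f_u}\,e^{N_u/(25b)},\qquad u=H,H-1,\dots,0,
$$

is thus a nonnegative supermartingale starting at $1$. Put $\Gamma=\log\max_uM_u\ge0$. The maximal inequality gives $\Pr(\Gamma>z)\le e^{-z}$, so $\mathbb E\Gamma\le1$.

Let $v$ be the least $u\ge1$ with $f_u\ge b^{-3u}$. It exists because $f_H=1$. Heights below $v$ contribute at most $\sum_{u\ge1}b^{1-2u}\le1$ to the sum in (16). From $M_v\le e^\Gamma$ we get

$$
N_v\le25b\big(\Gamma+\tfrac32v\log b\big)\le25bv(\Gamma+2\log b).
$$

The remaining heights therefore contribute at most

$$
\sum_{u\ge v}\frac{\chi_u}{u}\le\sum_{u=v}^{v+N_v}\frac1u
\le1+\log\big(1+25b(\Gamma+2\log b)\big).
$$

By Jensen's inequality, the expectation of the right side is at most $C\log b$. ∎

*Theorem 3:* Let $r>\gamma\ge1$. For every sufficiently large $n$ there is a set $A_n$ of at most $n$ points, in the ball of radius $2$ about the origin of $\mathbb R^r$, such that

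$$
W_n(A_n)\ge cg(n)\log\log n,\qquad I_n(A_n)\le C\log\log n .
$$

*Proof:* Put $L=\log\log n$. Take $t=L^{1/\gamma}$ if $\gamma>1$, and $t=\sqrt L$ if $\gamma=1$. Then $\phi(t)\asymp g(n)$ and $t\phi(t)\le L$. Let $H=\lfloor\log n/\log b\rfloor$. Since $1\le\log b\le Ct$, we have $L/2\le\log H\le L$ for large $n$. Apply Lemma 5 to $A_n=A(P,H)$. ∎

Theorems 1, 2(b), and 3 together determine the gap.

*Corollary 1:* Let $\gamma>0$. The supremum of $W_n(A)/I_n(A)$ over totally bounded sets with at least two points has order $g(n)$. Over such subsets of $\mathbb R^r$, it has order $g(n)$ if $r>\gamma$ and order $1$ if $r\le\gamma$.

The examples can be combined into a single set. By Theorem 2(c), the words "infinitely many" below cannot be replaced by "all large."

*Theorem 4:* Let $r>\gamma\ge1$. There is an infinite compact set $A^*\subset\mathbb R^r$ such that $W_n(A^*)\ge cg(n)I_n(A^*)$ for infinitely many $n$.

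*Proof:* Start with $\lambda_1=1$. Given $\lambda_l$, choose $n_l$ larger than all earlier choices, and large enough that Theorem 3 applies and

$$
L_l:=\lambda_l^\gamma\log\log n_l\ge1+\sum_{k<l}n_k .
$$

Then put $\lambda_{l+1}=\min(\lambda_l/2,\ n_l^{-1/\gamma})$. The set $A^*=\{0\}\cup\bigcup_l\lambda_lA_{n_l}$ is compact and has diameter at most $4$.

At sample size $n_l$, split $A^*$ into the earlier pieces, the $l$th piece, and the later pieces together with $0$. Any sequence in the first part costs at most $4^\gamma\sum_{k<l}n_k$. Any sequence in the third costs at most $n_l(4\lambda_{l+1})^\gamma\le4^\gamma$. By (3) and Theorem 3,

$$
I_{n_l}(A^*)\le CL_l,\qquad W_{n_l}(A^*)\ge cg(n_l)L_l . \tag{17}
$$

The theorem follows with $n=n_l$. ∎

## V. Consequences for Estimation

In this section $\gamma=2\alpha$. We first check that (4) loses only a constant in Euclidean space. The proof is the standard argument with independent random signs.

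*Lemma 6:* Let $X_1,\dots,X_n$ be any process in a bounded set $A\subset\mathbb R^r$. If $\alpha<1$, every estimator has cumulative risk at least $cES_n$ for some noiseless $F\in\mathcal F_\alpha$. If $\alpha=1$, the same holds for the NN rule.

*Proof:* If $\alpha=1$, let $m$ range over the $r$ coordinate functions. The corresponding risks of the NN rule add up to $ES_n$.

If $\alpha<1$, choose an integer $k_0$ with $2^{-k_0}\ge D$. Take independent uniform signs $\omega_{k,z}$, independent of the samples, and put

$$
m(x)=c_0\sum_{k\ge k_0}2^{-k\alpha}\sum_{z\in\mathbb Z^r}\omega_{k,z}\big(1-\|2^kx-z\|_\infty\big)_+ .
$$

Between $x$ and $x'$, the $k$th layer changes by at most $C2^{-k\alpha}\min(1,2^k|x-x'|)$. These bounds sum to at most $C|x-x'|^\alpha$. For a suitable $c_0$, every choice of signs therefore gives a noiseless member of $\mathcal F_\alpha$.

Condition on the samples, and suppose $d_i>0$. Let $k$ be the least integer with $2\sqrt r\,2^{-k}\le d_i$, so that $k\ge k_0$. Let $z$ be a lattice point nearest to $2^kX_i$. The tent indexed by $(k,z)$ is at least $1/2$ at $X_i$ and vanishes at all earlier samples. Hence $\hat Y_i$ does not depend on $\omega_{k,z}$, and averaging over this sign gives squared error at least $c_0^22^{-2k\alpha}/4\ge cd_i^\gamma$. Sum over $i$, take expectations, and fix signs for which the risk is at least its average. ∎

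Combining Lemma 6 with (4) gives the following.

*Corollary 2:* Let $A\subset\mathbb R^r$ be bounded and $0<\alpha\le1$. The supremum of $\mathcal E_n$ over $\mathcal F_\alpha$ and all processes in $A$ has order $W_n(A)$. Its supremum over $\mathcal F_\alpha$ and i.i.d. processes has order $I_n(A)$. If $\alpha<1$, these are also the orders of the minimax cumulative risks for noiseless labels.

By Corollary 1, the largest ratio of the two suprema, over bounded $A\subset\mathbb R^r$, has the following order.

| Smoothness and dimension | Largest ratio |
|---|---|
| $\alpha<1/2$, or $r\le2\alpha$ | $1$ |
| $\alpha=1/2$ and $r\ge2$ | $\log\log\log n$ |
| $1/2<\alpha\le1$ and $r>2\alpha$ | $(\log\log n)^{1-1/(2\alpha)}$ |

For $\alpha=1$ we do not determine the minimax risk on general sets. On our example, however, the separation holds for all estimators in this case too.

*Theorem 5:* Let $1/2\le\alpha\le1$ and $r>2\alpha$. Let $\mathcal E_n^{\mathrm{iid}}$ be the supremum of $\mathcal E_n$ over $\mathcal F_\alpha$ and i.i.d. processes in $A^*$. For infinitely many $n$ there is a sequence $x_1,\dots,x_n$ in $A^*$ on which every estimator has cumulative risk at least $cg(n)\mathcal E_n^{\mathrm{iid}}$ for some noiseless $F\in\mathcal F_\alpha$.

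*Proof:* For $\alpha<1$, use Theorem 4, Lemma 6, and (4).

Let $\alpha=1$, and consider $A_n=A(P,H)$. Recall the $\zeta$-separated set $G_0\subset P$ from (11). Take independent uniform signs $\omega_{Q,y}$ for all cells $Q$ and all $y\in G_0$, and define

$$
h_Q(p)=\sum_{y\in G_0}\omega_{Q,y}\big(\zeta/2-|p-y|\big)_+,\qquad
m(x)=\frac13\sum_{u=1}^Hs_uh_{Q_u(x)}(p_u).
$$

Here $Q_u(x)$ is the cell of height $u$ containing $x$. Each $h_Q$ is $1$-Lipschitz and bounded by $1$ in absolute value. If $u$ is the largest index at which the digits of $x$ and $x'$ differ, then (12) and (13) give

$$
|m(x)-m(x')|\le\tfrac12s_u|p_u-p_u'|\le|x-x'| .
$$

So $m$ extends to a $1$-Lipschitz function on $\mathbb R^r$.

Order $P$ with $G_0$ first, list $A_n$ lexicographically, and pad the list to length $n$. Let $Q$ have height $u\ge1$, and let $y$ be any element of $G_0$ other than the first. Consider the first point of $Q$ with $p_u=y$. No earlier label depends on $\omega_{Q,y}$, so the average squared error at this point is at least $(s_u\zeta/6)^2$. Different pairs $(Q,y)$ give different times $i\ge2$. By (14) and (11), the average cumulative risk is at least

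$$
\frac{(|G_0|-1)\zeta^2}{36}\log H\ge cg(n)\log\log n .
$$

For $n=n_l$, scale the sequence and the labels by $\lambda_l$. Some choice of signs then gives risk at least $cg(n_l)L_l$, while $\mathcal E_{n_l}^{\mathrm{iid}}\le CL_l$ by (4) and (17). ∎

## VI. $k$-NN Distances

Let $d_i(k)$ be the distance from $x_i$ to its $k$th nearest predecessor. Put $S_n^{(k)}=\sum_{i=k+1}^nd_i(k)^\gamma$, and define $W_n^{(k)}$ and $I_n^{(k)}$ as before. These quantities reduce to the case $k=1$.

*Theorem 6:* Let $A$ be totally bounded, let $n\ge2k$, and put $n'=\lfloor n/k\rfloor$. Then, with constants independent of $k$,

$$
W_n^{(k)}\asymp kW_{n'},\qquad I_n^{(k)}\asymp kI_{n'} .
$$

In particular, Corollary 1 holds for $W_n^{(k)}/I_n^{(k)}$ with $g(n')$ in place of $g(n)$.

*Proof:* By [9, Lemma 7], $W_n^{(k)}\le\sum_{i=k}^{n-1}(2e_{\lfloor i/k\rfloor})^\gamma$, which is at most $CkW_{n'}$ by (1). Repeating each term of a sequence $k$ times gives $W_n^{(k)}\ge kW_{n'}$.

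For i.i.d. sampling, put $p=p(x,s)=\mu\{y:\rho(x,y)\le s\}$. Let $T_k$ be the time of the $k$th success in independent trials with success probability $p$. For $i>k$ we have $\Pr(d_i(k)>s\mid X_i=x)=\Pr(T_k\ge i)$. Hence

$$
E_\mu S_n^{(k)}+kD^\gamma=\int_0^D\gamma s^{\gamma-1}\int E\min(n,T_k)\,\mu(dx)\,ds .
$$

For $p>0$ we have $ET_k=k/p$, and Markov's inequality for the number of successes gives $\Pr(T_k\le k/(2p))\le1/2$. Therefore

$$
E\min(n,T_k)\asymp\min(n,k/p)\asymp k\min(n',1/p),
$$

which also holds for $p=0$. Comparing with the same formula for one neighbor and $n'$ samples, we obtain

$$
E_\mu S_n^{(k)}+kD^\gamma\asymp k\,(E_\mu S_{n'}+D^\gamma).
$$

Now take suprema over $\mu$. The diameter terms can be absorbed because $I_{n'}\ge D^\gamma/2$ and $I_n^{(k)}\ge kD^\gamma/2$. For the latter, sample uniformly from two points. At each time $k<i\le2k$, with probability at least $1/2$ fewer than $k$ predecessors equal $X_i$. ∎

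## VII. Conclusion

We have found the exact order by which the cumulative distance bound of [9] can be improved when the samples are i.i.d. For $\gamma<1$, and in Euclidean dimension at most $\gamma$, no more than a constant can be gained. Otherwise the largest possible gain has order $\log\log\log n$ at $\gamma=1$ and $(\log\log n)^{1-1/\gamma}$ for $\gamma>1$, and one compact Euclidean set exhibits it at infinitely many sample sizes. In Euclidean space the same orders govern the worst case cumulative excess risk of the NN rule. The gap reduces to a constant if independence is relaxed to stationarity, or if the number of independent samples is raised from $n$ to $n^{1+\eta}$.
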